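# Tight Speed-Variance Tradeoffs for Matrix-Free Gaussian Process Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussian process methods estimate the log determinant of an $N\times N$ kernel matrix by running a Krylov iteration on several random probes. Their cost is the number of iterations times the number of probes. We prove that this product is unavoidable, in the worst case, for algorithms that access the matrix only through matrix-vector products. For spectra in $[1,\kappa]$ with $\kappa\ge2000$, and additive error $\delta\le\sqrt N$, every adaptive randomized algorithm needs $\Omega(\min\{N,\sqrt\kappa\,N/\delta^2\})$ products. The same bound holds for the trace of the inverse, which appears in the noise gradient. Consequently, if $\kappa\le N^2$, an unbiased estimator with expected cost $Q$ below a constant fraction of $N$ has worst-case variance $\Omega(N\sqrt\kappa/Q)$. A randomly truncated multilevel estimator attains this variance once $Q$ is at least of order $\sqrt\kappa\log N$. The lower bound uses a matrix generalized inverse Gaussian ensemble, which conceals a scale parameter even after half of the possible queries.

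## 1 Introduction

Large Gaussian process (GP) models are often trained without factorizing the kernel matrix. Conjugate gradients (CG) handles the data fit term, and stochastic trace estimation handles the log determinant and its derivatives (Ubaru et al., 2017; Gardner et al., 2018). Stopping these iterations early biases the learned hyperparameters. Potapczynski et al. (2021) remove the bias with Russian Roulette CG (RR-CG), and so replace a speed-bias tradeoff by a *speed-variance tradeoff*.

How favorable can that tradeoff be? At condition number $\kappa$, one probe takes about $\sqrt\kappa$ products and has variance about $N$. A budget of $Q$ products therefore gives variance about $N\sqrt\kappa/Q$, up to logarithms. Many techniques improve on this for particular matrices, including preconditioning (Wenger et al., 2022; Cortinovis & Toni, 2026), deflation (Meyer et al., 2021; Chen & Hallman, 2022) and better truncation rules (Luo & Schäfer, 2025; Xu et al., 2025). Lower bounds are known separately for linear solves and for traces. They leave open whether an algorithm could pay for conditioning once and share that work among all of its probes.

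We show that no such algorithm exists in the matrix-vector model. Our bound permits bias, adaptive queries and unlimited computation between queries. It is nonasymptotic, and it continues to hold until the cost is a constant fraction of the $N$ products that reveal the whole matrix.

Our contributions are:

- a worst-case lower bound of order $\min\{N,\sqrt\kappa\,N/\delta^2\}$ for log determinants and other monotone spectral sums, for $\delta\le\sqrt N$ (§3.1);
- resulting lower bounds on the variance of unbiased estimators and on the cost of learning the noise level (§3.2, §3.3);
- an unbiased estimator that matches the variance bound up to a constant for budgets above $\sqrt\kappa\log N$, and a proof that the RR-CG trace estimate is within a logarithmic factor of it (§4).

## 2 Background

Let $K$ be the kernel matrix of $N$ inputs and let $\sigma^2$ be the noise variance. Choose units in which $\sigma^2=1$ and write $A=K+I$. The negative log marginal likelihood of the responses $y$ and its noise derivative are

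$$
\mathcal L=\tfrac12\big(\log\det A+y^\top A^{-1}y+N\log2\pi\big),\qquad
\frac{\partial\mathcal L}{\partial\sigma^2}=\tfrac12\big(\operatorname{tr}A^{-1}-y^\top A^{-2}y\big).
$$

Let $\mathcal A(N,\kappa)$ be the set of real symmetric $N\times N$ matrices with $I\preceq A\preceq\kappa I$. Each of them arises from a linear kernel on suitable inputs.

**Throughout, $N\ge8$ and $\kappa\ge2000$.** The constants $c,C>0$, and those implicit in $O(\cdot)$, are absolute. We have not optimized them.

### 2.1 The Matrix-Vector Model

An algorithm knows $N$ and $\kappa$. It chooses vectors $v_1,v_2,\ldots$ and receives $Av_1,Av_2,\ldots$. Each query, the decision to stop, and the output may be any measurable function of earlier answers and internal randomness. Its *cost* is the number of products. This model contains CG, block Lanczos, deflation, and preconditioners built from sketches or columns of $A$.

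### 2.2 Probes and Conjugate Gradients

If $z$ has independent random signs and $D$ is symmetric, then $z^\top Dz$ has mean $\operatorname{tr}D$ and variance at most $2\|D\|_F^2$ (Hutchinson, 1989). Set $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, so that $\log\rho\ge2/\sqrt\kappa$. The CG iterates $x_j$ for $Ax=z$, started at zero, satisfy (Golub & Van Loan, 2012)

$$
0\le z^\top A^{-1}z-z^\top x_j\le4\rho^{-2j}\,z^\top A^{-1}z. \tag{1}
$$

### 2.3 Unbiased Randomized Truncation

Given a series with terms $\Delta_j$, the Russian Roulette estimator (Kahn, 1955) draws an independent index $J$ and returns

$$
\sum_{j\le J}\Delta_j/\mathbb P(J\ge j). \tag{2}
$$

Its mean is $\sum_j\mathbb E\Delta_j$, provided that every survival probability is positive and $\sum_j\mathbb E|\Delta_j|<\infty$.

## 3 Matrix-Free GP Learning Must Pay for Every Probe

### 3.1 Conditioning and Accuracy Multiply

Call $f\in C^1[1,\kappa]$ *admissible* if it is monotone and $x^2|f'(x)|\ge1$ for $1\le x\le1000$. Both $\log x$ and $1/x$ are admissible. So are $e^{-x}$ and every fixed nonzero power of $x$, after scaling by a factor independent of $\kappa$.

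**Theorem 1.** *Let $f$ be admissible and $0<\delta\le\sqrt N$. Suppose that an algorithm has cost at most*

$$
c\,\min\Big\{N,\ \frac{\sqrt\kappa\,N}{\delta^2}\Big\}.
$$

*Then there is an $A\in\mathcal A(N,\kappa)$, with $\operatorname{tr}A^{-1}\ge N/480$, on which its output differs from $\operatorname{tr}f(A)$ by more than $\delta$ with probability at least $2/5$.*

For example, when $\kappa\le N^2$, finding $\log\det A$ to within $\kappa^{1/4}$ already takes $\Omega(N)$ products.

*Proof sketch.* Draw a complex positive definite matrix $X$ of size $n=2r$ with density proportional to

$$
(\det X)^{-n}\exp(-a\operatorname{tr}X-b\operatorname{tr}X^{-1}).
$$

After $r$ queries, only an $r\times r$ Schur complement $S$ is unknown. We also give the algorithm $U=S/b$. It then knows $\log\det X-r\log b$, so its remaining task is to estimate $b$.

Everything it has seen forms an exponential family in $b$, with a normalizer that is the same for all algorithms. An exact identity bounds the mean of the sufficient statistic by $n/\sqrt\kappa$. For $n\ge\kappa^{1/4}$, this makes relative changes in $b$ of order $\kappa^{1/4}/n$ undetectable. Such changes move $\log\det X$ by order $\kappa^{1/4}$. A direct sum of order $N/n$ independent blocks leaves an uncertainty of order $\kappa^{1/4}\sqrt{N/n}$. Appendix A gives the full proof.

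### 3.2 Unbiased Estimators Have High Variance

**Theorem 2.** *Let $f$ be admissible. Suppose that, for every $A\in\mathcal A(N,\kappa)$, an estimator of $\operatorname{tr}f(A)$ is unbiased, has expected cost at most $Q$, and has variance at most $V$. If $0<Q\le cN$, then*

$$
QV\ \ge\ c\,N\min\{\sqrt\kappa,N\}.
$$

*Proof sketch.* Average independent runs until the cost is a small multiple of $N$, and apply Theorem 1. See Appendix B.1.

Taking $y=0$ gives the same bound, up to a constant, for $\mathcal L$ and $\partial\mathcal L/\partial\sigma^2$.

### 3.3 Learning the Noise Level Is Expensive

An optimizer need not evaluate its objective accurately, so Theorem 1 does not immediately limit hyperparameter learning. Nevertheless, the same product appears with one hyperparameter and a correctly specified model. Let $\mathcal L(s)$ denote the objective at noise variance $1+s$, that is, with $A$ replaced by $A+sI$.

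**Theorem 3.** *Let $0<\varepsilon\le1$. Suppose that, for every $A\in\mathcal A(N,\kappa)$, an algorithm given $y\sim\mathcal N(0,A)$ uses at most $Q$ products and returns $\hat s\in[-\frac12,\frac12]$ satisfying*

$$
\mathcal L(\hat s)\le\min_{|s|\le1/2}\mathcal L(s)+\varepsilon
$$

*with probability at least $3/4$. Then*

$$
Q\ \ge\ c\min\{N,\sqrt\kappa/\varepsilon\}-C\sqrt\kappa\log(N\kappa).
$$

*Proof sketch.* Near a minimizer, the trace term of the gradient nearly equals the data term, which is cheap to compute. An $\varepsilon$-minimizer therefore reveals $\operatorname{tr}A^{-1}$ to within $O(\sqrt{\varepsilon N}+1)$. See Appendix B.2.

## 4 Optimal Bias-Free Estimation

### 4.1 Multilevel Russian Roulette

Giving every probe the same number of iterations loses logarithmic factors. We avoid the loss by combining multilevel trace estimation (Hallman & Troester, 2022) with randomly truncated Chebyshev series (Han et al., 2018).

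Let $B=((\kappa+1)I-2A)/(\kappa-1)$, so that $\|B\|\le1$. For $f(x)=\log x$ or $1/x$, expand in Chebyshev polynomials and group the terms:

$$
f(A)=\alpha_0I+\sum_{j\ge0}D_j,\qquad D_j=\sum_{2^j\le k<2^{j+1}}\alpha_kT_k(B).
$$

Given a budget $Q$, put

$$
w_j=2^j/\sqrt\kappa,\qquad s_j=\big\lceil Q\kappa^{-1/2}w_j^{-1/2}e^{-w_j}\big\rceil .
$$

Let $\Delta_j$ be the average of $z^\top D_jz$ over $s_j$ fresh sign vectors. The estimator is $N\alpha_0$ plus the sum (2).

**Choosing the truncation distribution.** Let $J_0$ be the first index with $w_{J_0}\ge2\log N$. We always compute the levels through $J_0$, and set $\mathbb P(J\ge J_0+i)=4^{-i}$ for $i\ge0$. If $Q\ge N$, we read the whole matrix instead.

**Theorem 4.** *Let $Q\ge\sqrt\kappa\log N$. On $\mathcal A(N,\kappa)$, these estimators of $\log\det A$ and $\operatorname{tr}A^{-1}$ are unbiased, have expected cost $O(Q)$, and have variance $O(N\sqrt\kappa/Q)$. The same guarantees are attainable for $\mathcal L$ whenever $\|y\|\le N^2$.*

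*Proof sketch.* Level $j$ contributes a fraction $O(\sqrt{w_j}e^{-w_j})$ of both the cost and the variance. These fractions have a bounded sum. Random truncation affects only negligible terms. See Appendix C.1.

**Corollary 1.** *For $0<\delta\le\sqrt N$, let $Q^*$ be the least cost of estimating $\log\det A$ to within $\delta$, with probability $2/3$, for every $A\in\mathcal A(N,\kappa)$. Then*

$$
c\min\Big\{N,\frac{\sqrt\kappa\,N}{\delta^2}\Big\}\le Q^*\le C\min\Big\{N,\sqrt\kappa\Big(\frac N{\delta^2}+\log N\Big)\Big\}.
$$

*The same holds for $\operatorname{tr}A^{-1}$. The bounds agree up to a constant when $\delta\le\sqrt{N/\log N}$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, apply Chebyshev's inequality to Theorem 4 and abort at ten times the bound on the expected cost. Alternatively, read the whole matrix. ∎

### 4.2 RR-CG Is Within a Logarithmic Factor

RR-CG estimates $\operatorname{tr}A^{-1}$ by applying (2) to $\Delta_j=z^\top(x_j-x_{j-1})$. We use a geometric truncation law with a minimum number of iterations, as Potapczynski et al. (2021) recommend.

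**Theorem 5.** *Let $\kappa\le N^2$, $J_{\min}=\lceil\sqrt\kappa\log N\rceil$ and $\mathbb P(J\ge J_{\min}+i)=\rho^{-2i}$ for $i\ge0$. With one sign vector, the RR-CG estimate of $\operatorname{tr}A^{-1}$ is unbiased on $\mathcal A(N,\kappa)$, has expected cost $O(\sqrt\kappa\log N)$, and has variance $O(N)$.*

*Proof sketch.* By (1), the truncation noise is negligible compared with the probe noise. See Appendix C.2.

Its product of cost and variance is thus within a factor $O(\log N)$ of the bound in Theorem 2.

### 4.3 Analysis and Relation to Earlier Bounds

Beatson & Adams (2019) and Luo & Schäfer (2025) optimize the truncation rule for a given iteration. Theorem 2 compares all unbiased algorithms in the model. Trace lower bounds (Wimmer et al., 2014; Meyer et al., 2021) account for the number of probes. Lower bounds for solves and Gaussian sampling (Braverman et al., 2020; Chewi et al., 2023; Dereziński et al., 2026) account for conditioning. To our knowledge, no earlier lower bound for log determinants contains both factors.

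The closest technique is that of Braverman et al. (2020), who use the fact that adaptive queries to a Wishart matrix leave a Wishart Schur complement. Chewi et al. (2023) apply it to inverse traces. The analogous closure property of matrix generalized inverse Gaussian laws is due to Butler (1998). Our contribution is to rescale the Schur complement, which exposes an exponential family that carries little information.

The product form cannot be deduced from the hardness of a single solve. Suppose that $A$ has $k$ distinct known eigenvalues, and consider $(A+\mu_iI)x_i=z_i$ for $m$ distinct shifts $\mu_i>0$. Let $p(x)=\prod_i(x+\mu_i)$ and $u_\ell=\sum_i\mu_i^\ell x_i$. All $m$ systems can be solved as follows.

1. Horner's rule computes $p(A)u_0=\sum_i\prod_{j\ne i}(A+\mu_jI)z_i$ with $m-1$ products.
2. Applying $p(A)^{-1}$, a polynomial in $A$ of degree below $k$, gives $u_0$.
3. The recursion $u_{\ell+1}=\sum_i\mu_i^\ell z_i-Au_\ell$ gives $u_1,\ldots,u_{m-1}$, and a Vandermonde solve recovers every $x_i$.

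The shifts can be arbitrarily small. In exact arithmetic, $m$ probes on such a matrix therefore cost fewer than $k+2m$ products rather than $km$. Theorem 1 rules out comparable savings on general spectra.

## 5 Conclusion

For $2000\le\kappa\le N^2$ and $C\sqrt\kappa\log N\le Q\le cN$, the best worst-case variance of an unbiased matrix-free estimate of the GP log determinant, at expected cost $Q$, has order $N\sqrt\kappa/Q$. Randomized truncation attains it. By Theorem 1, accepting bias does not improve the order of the error in this range.

The lower bounds concern general positive definite matrices accessed through products. They do not exclude faster methods that use kernel entries, input geometry or rapid spectral decay, and we do not claim that the hard matrices arise from RBF or Matérn kernels. They do show that a polynomial improvement over stochastic Krylov methods, in this range, must use information of that kind.

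## References

- Beatson, A. and Adams, R. P. Efficient optimization of loops and limits with randomized telescoping sums. ICML, 2019.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. COLT, 2020.
- Butler, R. W. Generalized inverse Gaussian distributions and their Wishart connections. *Scand. J. Statist.*, 1998.
- Chen, T. and Hallman, E. Krylov-aware stochastic trace estimation. arXiv:2205.01736, 2022.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. FOCS, 2023.
- Cortinovis, A. and Toni, D. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778, 2026.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
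- Gardner, J., Pleiss, G., Weinberger, K. Q., Bindel, D., and Wilson, A. G. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. NeurIPS, 2018.
- Golub, G. H. and Van Loan, C. F. *Matrix Computations*, 4th edition, 2012.
- Hallman, E. and Troester, D. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.
- Han, I., Avron, H., and Shin, J. Stochastic Chebyshev gradient descent for spectral optimization. NeurIPS, 2018.
- Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.
- Johansson, K. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.
- Kahn, H. Use of different Monte Carlo sampling techniques. RAND, 1955.
- Luo, Q. and Schäfer, F. Optimal Krylov on average. arXiv:2504.03914, 2025.
- Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
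- Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., and Cunningham, J. P. Bias-free scalable Gaussian processes via randomized truncations. ICML, 2021.
- Trefethen, L. N. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- Ubaru, S., Chen, J., and Saad, Y. Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. *SIAM J. Matrix Anal. Appl.*, 2017.
- Wenger, J., Pleiss, G., Hennig, P., Cunningham, J. P., and Gardner, J. R. Preconditioning for scalable Gaussian process hyperparameter optimization. ICML, 2022.
- Wimmer, K., Wu, Y., and Zhang, P. Optimal query complexity for estimating the trace of a matrix. ICALP, 2014.
- Xu, T., Cai, D., Huang, H., Chow, E., and Xi, Y. Preconditioned truncated single-sample estimators for scalable stochastic optimization. arXiv:2510.24587, 2025.

## A Proof of Theorem 1

We work with complex matrices and return to real ones in §A.4.

### A.1 The Ensemble

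Let $n=2r$, $a,b>0$ and $t=\sqrt{ab}$. On positive definite Hermitian $n\times n$ matrices, define

$$
\pi_b(dX)=Z(b)^{-1}(\det X)^{-n}\exp(-a\operatorname{tr}X-b\operatorname{tr}X^{-1})\,dX. \tag{3}
$$

The law is unitarily invariant. Write its eigenvalues as $x_i=\sqrt{b/a}\,e^{u_i}$. The Weyl Jacobian is $\prod_{i<j}(x_i-x_j)^2$, and $(x_i-x_j)^2=4x_ix_j\sinh^2((u_i-u_j)/2)$. Hence $u\in\mathbb R^n$ has density proportional to

$$
\prod_{i<j}\sinh^2\Big(\frac{u_i-u_j}2\Big)\exp\Big(-2t\sum_i\cosh u_i\Big). \tag{4}
$$

This density is smooth, rapidly decaying, and symmetric under $u\mapsto-u$.

**Lemma 1.** $\mathbb E_b[\,b\operatorname{tr}X^{-1}]\le r^2+nt$.

*Proof.* We use a loop equation, as in Johansson (1998). Put $g_i=\tanh(u_i/2)$. Integration by parts in (4) gives

$$
\mathbb E\sum_i2t\,g_i\sinh u_i=\mathbb E\Big[\sum_i\frac{1-g_i^2}2+\sum_{i<j}(g_i-g_j)\coth\frac{u_i-u_j}2\Big].
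$$

We have $g_i\sinh u_i=\cosh u_i-1$ and $(g_i-g_j)\coth\frac{u_i-u_j}2=1-g_ig_j$. Therefore

$$
2t\,\mathbb E\sum_i(\cosh u_i-1)=\frac{n^2}2-\frac12\mathbb E\Big(\sum_ig_i\Big)^2\le2r^2 .
$$

Finally, $b\operatorname{tr}X^{-1}=t\sum_ie^{-u_i}$, which by symmetry has the same mean as $t\sum_i\cosh u_i$. ∎

**Lemma 2.** *If $t\le n$, then with probability at least $1-2e^{-n}$,*

$$
\frac b{30n}I\preceq X\preceq\frac{30n}aI .
$$

*Proof.* Write

$$
X=\begin{pmatrix}x&xs^*\\xs&S+xss^*\end{pmatrix},\qquad x>0,\quad s\in\mathbb C^{n-1},\quad S\succ0 .
$$

The Jacobian is proportional to $x^{2(n-1)}$. Also $\det X=x\det S$ and $\operatorname{tr}X=x(1+\|s\|^2)+\operatorname{tr}S$, while $\operatorname{tr}X^{-1}-1/x$ does not depend on $x$. Given $(s,S)$, the variable $\xi=ax$ therefore has density proportional to

$$
\xi^{n-2}\exp\big(-(1+\|s\|^2)\xi-t^2/\xi\big).
$$

For $\xi\ge4n$, its logarithmic derivative is at most $\frac14-1+\frac1{16}<-\frac12$. Hence $\mathbb P(\xi\ge15n)\le e^{-11n/2}$.

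By unitary invariance, the same bound holds for $a\,v^*Xv$ for every fixed unit vector $v$. The unit sphere of $\mathbb C^n$ has a $\frac14$-net with at most $9^{2n}$ points, and $\|X\|$ is at most twice the maximum of $v^*Xv$ over this net. Thus

$$
\mathbb P(a\|X\|>30n)\le9^{2n}e^{-11n/2}\le e^{-n}.
$$

By the symmetry of (4), $b\|X^{-1}\|$ has the same law as $a\|X\|$. ∎

### A.2 The Information in Half of the Queries

Fix a deterministic algorithm that makes exactly $r$ orthonormal complex queries. Let $\tau$ be its transcript of queries and answers. Complete the queries to an orthonormal basis, measurably in $\tau$. In this basis,

$$
X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},
$$

and $\tau$ determines every block except the $r\times r$ block $X_{22}$.

Once the earlier answers are fixed, each new answer is a fixed linear measurement of $X$. Applying Fubini's theorem once per query therefore factors Lebesgue measure as

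$$
dX=\nu(d\tau)\,dX_{22}. \tag{5}
$$

The $\sigma$-finite measure $\nu$ depends on the algorithm, but not on $a$ or $b$.

For $X\sim\pi_b$, define

$$
U=b^{-1}(X_{22}-X_{21}X_{11}^{-1}X_{12}),\qquad\omega=(\tau,U).
$$

The pair $(\omega,b)$ determines the matrix, which we denote by $X(\omega,b)$. Block inversion gives

$$
X(\omega,b)^{-1}=\begin{pmatrix}X_{11}^{-1}&0\\0&0\end{pmatrix}+\frac1bP,\qquad
P=RU^{-1}R^*,\qquad R=\begin{pmatrix}-X_{11}^{-1}X_{12}\\I\end{pmatrix}. \tag{6}
$$

Define two nonnegative functions of $\omega$ alone:

$$
G=\operatorname{tr}P,\qquad T=\operatorname{tr}X_{11}^{-1}+a\operatorname{tr}U.
$$

**Lemma 3.** *With respect to $\nu(d\tau)\,dU$, the density of $\omega$ is*

$$
p_b(\omega)=h(\omega)\frac{e^{-bT(\omega)}}{\Phi(b)},\qquad\Phi(b)=b^{r^2}Z(b), \tag{7}
$$

*where $h$ does not depend on $b$. The mean $\mathbb E_bT$ is the same for all algorithms, and*

$$
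0\le\mathbb E_bT\le n\sqrt{a/b},\qquad\mathbb P_b(G<r^2/2)\le4/r^2 .
$$

*Proof.* For fixed $\tau$ we have $dX_{22}=b^{r^2}dU$, and

$$
\begin{aligned}
\det X&=b^r\det X_{11}\det U,\\
\operatorname{tr}X&=\operatorname{tr}X_{11}+\operatorname{tr}(X_{21}X_{11}^{-1}X_{12})+b\operatorname{tr}U,\\
b\operatorname{tr}X^{-1}&=b\operatorname{tr}X_{11}^{-1}+G.
\end{aligned}
$$

Substitute these into (3) and (5). The power of $b$ is $r^2-nr=-r^2$. This proves (7), with

$$
h=(\det X_{11}\det U)^{-n}\exp\big(-a\operatorname{tr}X_{11}-a\operatorname{tr}(X_{21}X_{11}^{-1}X_{12})-G\big)
$$

on the set where $X_{11}\succ0$ and $U\succ0$.

Differentiating the normalizer and using Lemma 1 gives

$$
\mathbb E_bT=-\frac{\Phi'(b)}{\Phi(b)}=\mathbb E_b\operatorname{tr}X^{-1}-\frac{r^2}b\le\frac{nt}b=n\sqrt{a/b}.
$$

For the last claim, condition on $\tau$ and on the ray through $U$. The Hermitian $r\times r$ matrices have real dimension $r^2$. Moreover, $(\det U)^{-n}$ is homogeneous of degree $-2r^2$, and $G$ is homogeneous of degree $-1$. Polar coordinates show that $G$ has conditional density proportional to $g^{r^2-1}e^{-g}e^{-\gamma/g}$ for some $\gamma>0$. The last factor is increasing, so $G$ stochastically dominates a $\mathrm{Gamma}(r^2,1)$ variable. Chebyshev's inequality completes the proof. ∎

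### A.3 Two Nearly Indistinguishable Parameters

From now on, take $a=30n/\kappa$ and $b\in[30n,60n]$. Then $t\le n$, since $\kappa\ge2000$. Define

$$
\mathcal G=\{X:\ I\preceq X\preceq\kappa I,\ \operatorname{tr}X^{-1}\ge n/480\}.
$$

If $G\ge r^2/2=n^2/8$, then $\operatorname{tr}X^{-1}\ge G/b\ge n/480$. Lemmas 2 and 3 therefore imply

$$
\mathbb P_b\big(X\in\mathcal G\text{ and }G\ge n^2/8\big)\ge1-2e^{-n}-4/r^2. \tag{8}
$$

**Lemma 4.** *There are $b_0<b_1$ in $[30n,60n]$, depending only on $n$ and $\kappa$, with the following properties.*

1. *For every algorithm, $\mathrm{TV}(p_{b_0},p_{b_1})\le0.03$.*
2. *If $G(\omega)\ge n^2/8$ and both $X(\omega,b_0)$ and $X(\omega,b_1)$ lie in $\mathcal G$, then every admissible $f$ satisfies*

$$
2\,\big|\operatorname{tr}f(X(\omega,b_1))-\operatorname{tr}f(X(\omega,b_0))\big|\ \ge\ \eta:=10^{-5}\min\{n,\kappa^{1/4}\}.
$$

*Proof.* Let $M=\lceil100n\kappa^{-1/4}\rceil$, and divide $[30n,60n]$ into $M$ equal intervals. By (7),

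$$
\mathrm{KL}(p_b\|p_{b'})+\mathrm{KL}(p_{b'}\|p_b)=(b'-b)(\mathbb E_bT-\mathbb E_{b'}T).
$$

Summing over consecutive endpoints gives a telescoping series. By Lemma 3, its value is at most $(30n/M)(n/\sqrt\kappa)$. Some consecutive pair $b_0,b_1$ therefore has symmetrized divergence at most

$$
\frac{30n^2}{M^2\sqrt\kappa}\le0.003 .
$$

The pair can be chosen independently of the algorithm, because $\mathbb E_bT$ does not depend on it. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{0.003/4}<0.03$.

For the second property, let $Y(u)=X(\omega,1/u)^{-1}$ for $1/b_1\le u\le1/b_0$. By (6), this is a line segment with derivative $P$, and $uP\preceq Y(u)$. Both endpoints have spectrum in $[1/\kappa,1]$, so the entire segment does too.

Let $\Pi$ be the spectral projector of $Y(u)$ for eigenvalues below $10^{-3}$. Then

$$
\operatorname{tr}(\Pi P)\le u^{-1}\operatorname{tr}(\Pi Y(u))\le60n\cdot10^{-3}n .
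$$

Since $\operatorname{tr}P\ge n^2/8$, it follows that $\operatorname{tr}((I-\Pi)P)\ge n^2/16$.

The function $\varphi(x)=f(1/x)$ is monotone, and $|\varphi'|\ge1$ on $[10^{-3},1]$. Thus

$$
\frac d{du}\operatorname{tr}\varphi(Y(u))=\operatorname{tr}\big(\varphi'(Y(u))P\big)
$$

has constant sign and absolute value at least $n^2/16$. The range of $u$ has length $(b_1-b_0)/(b_0b_1)\ge1/(120nM)$. The two traces therefore differ by at least $n/(1920M)$. The claim follows from $M\le101\max\{1,n\kappa^{-1/4}\}$. ∎

### A.4 Independent Blocks

Let $H=\min\{N,\sqrt\kappa N/\delta^2\}$. Fix a sufficiently large even absolute constant $n_0$, and take $c=n_0^{-2}$ in Theorem 1.

If $H<n_0^2$, the algorithm makes no queries. Admissibility gives $|f(4)-f(1)|\ge3/4$. The targets at $I$ and $4I$ thus differ by at least $3N/4>2\sqrt N$, and the algorithm fails on one of them with probability at least $1/2$.

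Otherwise, let $n=2r$ be the largest even integer not exceeding $H/n_0$, and let $m=\lfloor N/(2n)\rfloor$. Then $n\ge n_0$, $r\ge cH$ and $m\ge N/(4n)$. Since $\delta^2\le N$ and $n\le\sqrt\kappa N/(n_0\delta^2)$, for large $n_0$ we have

$$
\eta^2\,\frac m2\ \ge\ \frac{10^{-10}}8N\min\Big\{n,\frac{\sqrt\kappa}n\Big\}\ \ge\ \frac{10^{-10}n_0}8\delta^2\ \ge\ 64\delta^2. \tag{9}
$$

**The input distribution.** Draw $m$ independent pairs $(\beta_j,X_j)$. Each has the law of a fair bit $\beta$ and a matrix $X\sim\pi_{b_\beta}$, jointly conditioned on $X\in\mathcal G$. View each $X_j$ as a real symmetric operator on $\mathbb R^{2n}$, which doubles every eigenvalue's multiplicity. Set

$$
A=X_1\oplus\cdots\oplus X_m\oplus I_{N-2nm}.
$$

Then $A\in\mathcal A(N,\kappa)$ and $\operatorname{tr}A^{-1}\ge N/480$. This distribution does not depend on the algorithm. It therefore suffices to bound the average failure probability of each deterministic algorithm.

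A product with $A$ is simulated by one complex product with each block. Orthonormalize the queries within each block, replace redundant queries by new directions, and add queries until every block has exactly $r$. The resulting transcript determines the original output. Define $\omega_j$ from block $j$ as in §A.2, with $b=b_{\beta_j}$.

**The posterior distribution.** The tuples consistent with a full transcript form a product of affine spaces, one for each block. The factorization (5) and the substitution in Lemma 3 therefore apply to all blocks simultaneously. The joint density of the bits and the $\omega_j$ is proportional to

$$
\prod_jh(\omega_j)\,q_{\beta_j}(\omega_j),\qquad
q_\beta(\omega)=\frac{e^{-b_\beta T(\omega)}}{\Phi(b_\beta)}\mathbf 1\{X(\omega,b_\beta)\in\mathcal G\}.
$$

In particular, the bits are independent given all the $\omega_j$.

Given the bits and the $\omega_j$, independently *mark* block $j$ with probability

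$$
\mathbf 1\{G(\omega_j)\ge n^2/8\}\,\frac{\min\{q_0(\omega_j),q_1(\omega_j)\}}{q_{\beta_j}(\omega_j)}.
$$

For a marked block, the two values of $\beta_j$ have equal joint weight. Hence, given all the $\omega_j$, all the marks and the unmarked bits, the marked bits are independent and fair.

To bound the probability of a mark, fix the other blocks. The algorithm becomes a single-block algorithm, and the probability that block $j$ is marked is at least

$$
\int\min\{p_{b_0},p_{b_1}\}\;\mathbf 1\{G\ge n^2/8,\ X(\omega,b_0)\in\mathcal G,\ X(\omega,b_1)\in\mathcal G\}.
$$

By Lemma 4 and (8), this is at least $0.97-2(2e^{-n}+4/r^2)\ge0.9$. Markov's inequality shows that, with probability at least $4/5$, the number $k$ of marked blocks is at least $m/2$.

**Anticoncentration.** Condition on the $\omega_j$, the marks and the unmarked bits, with $k\ge m/2$. The output is now fixed. By Lemma 4, $\operatorname{tr}f(A)$ is a constant plus a weighted sum of $k$ independent fair bits, with every weight at least $\eta$ in absolute value.

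The Littlewood–Offord inequality of Erdős (1945) states that such a sum lies in any half-open interval of length $\eta$ with probability at most

$$
2^{-k}\binom k{\lfloor k/2\rfloor}\le\min\{1/2,\ k^{-1/2}\}.
$$

If $2\delta<\eta$, the success probability is at most $1/2$. Otherwise, the success interval is covered by at most $4\delta/\eta$ such intervals. Its probability is then at most $4\delta/(\eta\sqrt k)\le1/2$, by (9).

The average failure probability is therefore at least $\frac45\cdot\frac12=\frac25$. ∎

## B Proofs of the Consequences

### B.1 Proof of Theorem 2

Let $c_1$ be the constant in Theorem 1, and assume $Q\le c_1N/10$. Average

$$
k=\lfloor c_1N/(10Q)\rfloor\ge c_1N/(20Q)
$$

independent runs, aborting if the total cost would exceed $c_1N$. An abort has probability at most $1/10$.

Take $\delta^2=\min\{\sqrt\kappa,N\}$, so that the minimum in Theorem 1 equals $N$. That theorem and Chebyshev's inequality give

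$$
\frac25\le\frac1{10}+\frac V{k\delta^2}.
$$

Thus $QV\ge(3c_1/200)N\min\{\sqrt\kappa,N\}$. ∎

### B.2 Proof of Theorem 3

By enlarging $C$, we may assume that $N$ is large and $\varepsilon$ is below a small absolute constant. We may also assume $\varepsilon\ge1/N$, since raising $\varepsilon$ to $1/N$ does not change the claimed bound. Fix $A\in\mathcal A(N,\kappa)$ with $\operatorname{tr}A^{-1}\ge N/480$.

Write $y=A^{1/2}z$ with $z$ standard Gaussian, and let $\bar{\mathcal L}=\mathbb E_y\mathcal L$. For $1\le k\le3$ and $|s|\le1/2$, the derivative $\mathcal L^{(k)}(s)$ is a deterministic $O(N)$ term plus a quadratic form in $z$ whose matrix has norm $O(1)$. Its standard deviation is therefore $O(\sqrt N)$. Moreover,

$$
\sup_s|\mathcal L'-\bar{\mathcal L}'|\le|\mathcal L'(0)-\bar{\mathcal L}'(0)|+\int_{-1/2}^{1/2}|\mathcal L''-\bar{\mathcal L}''|\,ds .
$$

By Markov's inequality, the following hold together with probability at least $0.99$:

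$$
\begin{gathered}
\sup_s|\mathcal L'-\bar{\mathcal L}'|=O(\sqrt N),\qquad
y^\top A^{-3}y=\operatorname{tr}A^{-2}+O(\sqrt N),\\
\|z\|^2=O(N),\qquad\sup_s\big(|\mathcal L''|+|\mathcal L'''|\big)=O(N).
\end{gathered}\tag{10}
$$

Suppose that (10) holds and the algorithm succeeds. We have $\bar{\mathcal L}'(s)=\frac s2\operatorname{tr}(A+sI)^{-2}$, and

$$
\operatorname{tr}(A+sI)^{-2}\ge\tfrac49(\operatorname{tr}A^{-1})^2/N\ge cN .
$$

Consequently $\mathcal L(s)-\mathcal L(0)\ge cNs^2-C\sqrt N|s|$. Since $\mathcal L(\hat s)\le\mathcal L(0)+1$, we obtain $|\hat s|=O(N^{-1/2})$.

A descent step of length $\ell=\sqrt{\varepsilon/N}$ from $\hat s$ stays in the interval. It lowers the objective by at least $\ell|\mathcal L'(\hat s)|-O(N\ell^2)$, and this decrease cannot exceed $\varepsilon$. Hence $|\mathcal L'(\hat s)|=O(\sqrt{\varepsilon N})$.

Taylor expansion at zero and (10) give

$$
\begin{aligned}
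2\mathcal L'(\hat s)&=\operatorname{tr}A^{-1}-y^\top A^{-2}y+\hat s\,(2y^\top A^{-3}y-\operatorname{tr}A^{-2})+O(N\hat s^2)\\
&=\operatorname{tr}A^{-1}-y^\top A^{-2}y+\hat s\,y^\top A^{-3}y+O(1).
\end{aligned}
$$

Thus $y^\top A^{-2}y-\hat s\,y^\top A^{-3}y$ estimates $\operatorname{tr}A^{-1}$ to within $O(\sqrt{\varepsilon N})$.

It remains to implement this estimate using products. A function that is analytic and bounded by $W$ inside a Bernstein ellipse of parameter $\theta>1$ has a degree-$d$ polynomial approximation with error at most $2W\theta^{-d}/(\theta-1)$ (Trefethen, 2013, Theorem 8.2). Use the ellipse with foci $1,\kappa$ that passes through $1/2$. It has $\theta-1\ge c/\sqrt\kappa$. Hence $\sqrt x$, $x^{-2}$ and $x^{-3}$ have approximations on $[1,\kappa]$ with error $(N\kappa)^{-2}$ and degree $O(\sqrt\kappa\log(N\kappa))$.

Applying the first polynomial to a standard Gaussian vector simulates $\mathcal N(0,A)$ within total variation distance $O(1/N)$, by the Gaussian KL formula and Pinsker's inequality. The other two compute the required quadratic forms within $O(1)$ on the event (10).

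With $Q+O(\sqrt\kappa\log(N\kappa))$ products, we have estimated $\operatorname{tr}A^{-1}$ to within $\delta=C\sqrt{\varepsilon N}\le\sqrt N$, with probability greater than $3/5$. This holds for every $A\in\mathcal A(N,\kappa)$ with $\operatorname{tr}A^{-1}\ge N/480$, so Theorem 1 gives the claim. ∎

## C Proofs for the Unbiased Estimators

### C.1 Proof of Theorem 4

We may assume $Q<N$. For $x\in[1,\kappa]$, write

$$
x=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\vartheta=\frac{(\sqrt\kappa+1)^2}4\,\big|1-\rho^{-1}e^{i\vartheta}\big|^2 .
$$

For $k\ge1$, the Chebyshev coefficients of $\log x$ are therefore $\alpha_k=-2\rho^{-k}/k$. Those of $1/x$ are $\alpha_k=2\kappa^{-1/2}\rho^{-k}$. Both satisfy $|\alpha_k|\le(2/k)e^{-k/\sqrt\kappa}$, which gives

$$
\|D_j\|\le2e^{-w_j}. \tag{11}
$$

Since the $w_j$ double at each level, $\sum_j\sqrt{w_j}e^{-w_j}=O(1)$.

One quadratic form at level $j$ costs at most $2^{j+1}$ products. The expected cost is therefore at most

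$$
2Q\sum_j\sqrt{w_j}e^{-w_j}+\sum_j2^{j+1}\mathbb P(J\ge j)=O(Q+2^{J_0})=O(Q).
$$

The levels through $J_0$ are independent and are always computed. Their total variance is at most

$$
\sum_j\frac{8Ne^{-2w_j}}{s_j}\le\frac{8N\sqrt\kappa}Q\sum_j\sqrt{w_j}e^{-w_j}=O(N\sqrt\kappa/Q).
$$

Also $|\Delta_j|\le N\|D_j\|$. By Minkowski's inequality, the contribution of the later levels has $L^2$ norm at most

$$
N\sum_{i\ge1}2^i\|D_{J_0+i}\|\le N\sum_{i\ge1}2^{i+1}N^{-2^{i+1}}=O(N^{-3}). \tag{12}
$$

This proves the variance bound. Unbiasedness follows from (2) and (11).

For the data fit term, use the expansion of $1/x$ with the deterministic terms $\Delta_j=y^\top D_jy$ and the same truncation law. This estimator is unbiased and has expected cost $O(\sqrt\kappa\log N)$. As in (12), its standard deviation is $O(\|y\|^2N^{-4})=O(1)$. Combining it with the log determinant estimator proves the statement for $\mathcal L$. ∎

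### C.2 Proof of Theorem 5

By (1), $|\Delta_j|\le4N\rho^{-2(j-1)}$. Given $z$, the estimator therefore has mean $z^\top A^{-1}z$ and standard deviation at most

$$
\sum_{i\ge1}4N\rho^{-2(J_{\min}+i-1)}\rho^i=O\big(N\sqrt\kappa\,\rho^{-2J_{\min}}\big)=O(1).
$$

Here we used $\rho^{-2J_{\min}}\le N^{-4}$ and $\sqrt\kappa\le N$. The estimator is thus unbiased, with variance at most $2\operatorname{tr}A^{-2}+O(1)=O(N)$. Its expected cost is at most $J_{\min}+\sum_{i\ge1}\rho^{-2i}=O(\sqrt\kappa\log N)$. ∎
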